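# On the Reasoning Patterns Forced by Rationalizability in Games with Hidden Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Which reasoning patterns can rationality alone compel an agent to follow? We answer this for normal-form rationalizability in finite Multi-Agent Influence Diagrams (MAIDs) whose agents have perfect recall, have separate utility nodes, and see one another's actions only through chance nodes. From the graph we compute, in polynomial time, an increasing sequence of subgraphs $G_k$. In every game on the graph, some strategy profile that survives $k$ rounds of elimination uses only the edges of $G_k$. Conversely, take any Bayesian network on $G_k$ with deterministic decisions. There is a game on the graph, with enlarged domains, in which every profile surviving $k$ rounds reproduces that network with arbitrarily small error. This gives exact criteria for whether an agent can be forced to care about a decision or respond to an observation, together with the least number of rounds needed. For an agent with one decision, two patterns determine whether she can be forced to care: direct effect, and tampering with a signal that someone else watches for independent reasons. When the number of rounds is unlimited, the results also hold with shared utility nodes.

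## Introduction

When does an agent have to reason in a certain way? Pfeffer and Gal (2007) identified four reasoning patterns that can make an agent care about her decision: direct effect, manipulation, signaling and revealing/denying. Their analysis uses well-distinguishing strategies, which avoid pointless distinctions but need not be optimal. They suggested studying rationalizability (Bernheim 1984; Pearce 1984) next. This paper takes up that suggestion.

One could ask whether an agent cares about her decision against *some* rationalizable profile. That question says little about the graph. If the other agents have constant utilities, all their strategies are rationalizable, and any directed path from an agent's only decision to her utility will do. We ask what can hold for *every* rationalizable profile. A pattern with this property explains behavior without appeal to a convention or to correct guesses about others. It also tells a designer which dependencies can be produced by incentives alone.

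We work with agents who have perfect recall and observe other agents' actions through chance nodes. For such diagrams we define subgraphs $G_1\subseteq G_2\subseteq\cdots$ and show that $k$ rounds of elimination never force behavior outside $G_k$. Our main theorem is a strong converse. If each utility node has one owner, then *any* deterministic decision rules on $G_k$, in any chance environment, can be forced in $k$ rounds. The price is an enlargement of the domains and an arbitrarily small error. Thus $G_k$ describes all the behavior that $k$ levels of reasoning can compel. Criteria for motivation, response and causal influence follow as special cases.

The closest earlier work is of two kinds. Milch and Koller (2008) start with no informational edges and restore those that become relevant, obtaining a reduction that is safe for finding Nash equilibria. Antos and Pfeffer (2008) combine this with the four patterns. We borrow the idea of growing the graph from below. Our rule for growing it is different, and an example below shows that rationalizability and equilibrium require different rules.

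The second line of work gives complete criteria for a single optimizer. Everitt et al. (2021) treat one decision. Van Merwijk, Carey and Everitt (2022) treat the value of information with several decisions and sufficient recall, and Carey, Lee and Evans (2024) obtain partial results without that assumption. Hammond et al. (2023) single out the extension of incentive criteria to several agents as an important next step.

Our proof uses the idea of van Merwijk et al. that every decision along a witnessing path must recursively be given its own incentive. It also uses rare events to drive iterated dominance, as in virtual implementation (Abreu & Matsushima 1992). The new difficulty is that an agent may hold almost arbitrary beliefs about behavior that has not yet been eliminated. She may expect others to leak information, or regard an observation as impossible. Moreover, the incentives given to one agent can reveal what must be kept from another. Our construction handles these problems together, without using any extra rounds.

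## Preliminaries

A *diagram* $G$ is the graph of a MAID (Koller & Milch 2003). It is a finite directed acyclic graph of chance, decision and utility nodes, in which utility nodes have no children. Each decision belongs to one agent. Each utility node has one or more owners. Utilities are *private* if each has exactly one, which is the usual convention.

A *game on $G$* specifies a finite domain with at least two values for each chance and decision node, a conditional probability distribution (CPD) for each chance node, and a real function of its parents for each utility node. An agent maximizes the expected sum of the utility nodes she owns.

We make two assumptions throughout.

1. **Perfect recall.** Each agent's decisions are linearly ordered. If $D'$ precedes $D$, then $D'$ and all its parents are parents of $D$.
2. **Hidden actions.** No decision is a parent of another agent's decision.

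A chance node may be an exact copy of an action. Statements about all games on $G$ therefore cover perfectly observed actions as well. Our converse, however, uses the freedom to choose the CPDs of such nodes.

An edge into a decision is a *link*. For a set $L$ of links, $G[L]$ is $G$ with all other links deleted. We write $\mathrm{Pa}(D)$ for the parents of $D$ and $\mathrm{Obs}(D)$ for its chance parents. An *observation* at $D$ is a value of $\mathrm{Obs}(D)$.

A *strategy* gives a deterministic rule for each of an agent's decisions. It *follows* $L$ if each rule depends only on parents in $G[L]$. After substituting the agent's earlier rules, her action at $D$ is a function of $\mathrm{Obs}(D)$. The strategy *responds to $X$ at $D$* if this function depends on $X$.

Let $R^0_A$ contain all strategies of agent $A$. Let $R^k_A$ contain her best responses to beliefs concentrated on $R^{k-1}_{-A}$. These sets decrease and eventually equal the set $R^\infty_A$ of *rationalizable* strategies. Beliefs may be taken to be point masses, independent distributions or arbitrary distributions. Our results hold under each of the three conventions. The order $k$ ranges over $1,2,\ldots,\infty$, with $\infty-1=\infty$.

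A *walk* may use edges in either direction and may repeat nodes. An interior occurrence of a node is a *collider* if both adjacent edges enter it, and a *fork* if both leave it. We use the soundness of d-separation in the following form (Geiger, Verma & Pearl 1990; Shachter 1998). For disjoint sets of nodes in a Bayesian network, $\mathbf X$ and $\mathbf Y$ are independent given $\mathbf Z$ unless some walk between them has all its colliders in $\mathbf Z$ and all its other nodes outside $\mathbf Z$.

## Reasoning Patterns

We begin with some examples. Their claims about what can be forced all follow from Theorem 9. In the first three, Alice has no direct effect on her utility, which depends on Bob's decision $D_B$.

Suppose Bob wants to match a state $C$ and reads a gauge $E$. The parents of $E$ are $C$ and Alice's decision $D_A$. This is the revealing/denying pattern. For suitable parameters Bob should follow the gauge whatever he thinks Alice does. Once Alice knows that Bob is rational, she has a reason to interfere with it. Her motive can be forced in two rounds.

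Now suppose Alice sees $C$ and sends a message along $D_A\to Y\to D_B$, and both utilities depend on $C$ and $D_B$. This is signaling. Bob has a reason to listen only if Alice responds to $C$, and she has a reason to do so only if he listens. No number of rounds breaks this circle, as the babbling equilibrium of Crawford and Sobel (1982) suggests.

For manipulation, keep the path $D_A\to Y\to D_B$, remove $C$, and let Bob's utility depend on $D_A$ and $D_B$. Bob may be certain of Alice's action and disregard $Y$, as in Bagwell (1995). So Alice cannot be forced to care. The answer changes if her action reaches $Y$ and Bob's utility through a common chance node. Bob then has something to learn even when he knows her strategy, and her motive can again be forced in two rounds.

The distinction between chance and choice separates rationalizability from equilibrium. Consider matching pennies in which Bob sees a signal of Alice's move that is correct with probability $0.9$. Bob can guarantee to win with probability $0.9$, so he uses the signal in every Nash equilibrium. Yet a strategy that ignores it is rationalizable.

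Finally, there is no bound on the number of rounds that works for all diagrams. Let agents $1,\ldots,n$ all see $C$. Let the utility of agent $1$ depend on $C$ and $D_1$, and that of agent $j>1$ on $D_{j-1}$ and $D_j$. Agent $j$ can be forced to respond to $C$ in $j$ rounds, and in no fewer.

## Motivation with Respect to Rationalizable Strategies

**Definition 1:** An agent *cares about* her decision $D$ under a belief if there is an action $a$ such that no best response to that belief always plays $a$ at $D$. The decision is *motivated at order $k$* if its agent $A$ cares about it under every belief on $R^{k-1}_{-A}$. ∎

For an agent with one decision, caring means that two actions have different expected utilities at some observation of positive probability. This is the inequality used by Pfeffer and Gal.

We next describe the walks that make an observation worth attending to.

**Definition 2:** Let $X\to D$ be a link. A *trail* for this link is a walk from $X$ to a utility node such that:

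1. every collider belongs to $\mathrm{Obs}(D)$;
2. every other interior node lies outside $\mathrm{Pa}(D)\cup\{D\}$;
3. every fork is a chance node. ∎

The third condition reflects the fact that a known deterministic rule creates no uncertainty. It is how Shachter (1998) treats deterministic nodes. We combine it with the familiar backward search for requisite observations (Shachter 1998; Lauritzen & Nilsson 2001).

**Definition 3:** Given an agent $A$ and a set $L$ of links, construct a graph $H_A(L)$ as follows.

> Start from $G[L]$ and delete all links into decisions of $A$.
>
> Visit the decisions $D$ of $A$ from last to first.
>
> At $D$, *keep* a link $X\to D$ of $G$ if, for some utility node $U$ of $A$, the current graph contains both a directed path from $D$ to $U$ and a trail from $X$ to $U$.
>
> Add all links kept at $D$ before moving on.

Put $L_0=\emptyset$. Let $L_k$ contain the links kept in constructing the graphs $H_A(L_{k-1})$, over all agents $A$, and put $G_k=G[L_k]$.

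The *stage* of a link is the least $k$ for which it lies in $L_k$. The *stage* of a decision $D$ of $A$ is the least $k$ for which $H_A(L_{k-1})$ has a directed path from $D$ to a utility node of $A$. A link or decision may have no stage. Finally, $O_k(D)$ is the set of chance nodes that reach $D$ by a directed path consisting only of links in $L_k$. ∎

The construction is monotone in $L$. Hence the sets $L_k$ increase, and they reach their limit $L_\infty$ after at most as many steps as there are links. Trails can be found by searching over pairs consisting of a node and a direction of arrival. Everything in Definition 3 is therefore computable in polynomial time. By our two assumptions, $O_k(D)\subseteq\mathrm{Obs}(D)$.

We first show that nothing outside $G_k$ is forced.

**Lemma 4:** *If the other agents' strategies follow $L$, then $A$ has a best response that follows the links kept in constructing $H_A(L)$.*

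**Proof:** We use backward induction over the decisions of $A$. Take a best response whose rules after $D$ already use only kept links. Let $\mathbf U$ contain the utility nodes of $A$ that descend from $D$ in the current graph. The rule at $D$ does not affect her other utility nodes.

Let $P'$ be the distribution obtained by making $D$ and her earlier decisions parentless and uniform. By perfect recall, the factors replaced involve only $\mathrm{Pa}(D)\cup\{D\}$. So, whichever rule is used at $D$, conditioning on a positive-probability value of this set gives the same distribution as under $P'$.

Eliminate all the remaining decisions from the network for $P'$ by substituting their rules into their children. Suppose that in this network a walk d-connects a discarded parent of $D$ to $\mathbf U$, given $D$ and the kept parents. Take the part of the walk beginning at its last visit to a discarded parent, and reinsert the eliminated decisions.

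The reinserted nodes are neither forks nor colliders. The colliders are chance parents of $D$, and the other interior nodes lie outside $\mathrm{Pa}(D)\cup\{D\}$. In particular, the forks are chance nodes. We have obtained a trail, so that parent would have been kept, a contradiction.

It follows that the expected sum of $\mathbf U$ under $P'$, given $D$ and all its parents, depends only on $D$ and the kept parents. Maximizing it gives an optimal rule of the required form. ∎

**Theorem 5:** *In every game on $G$ and for every $k$, some profile in $R^k$ follows $L_k$. A decision that is motivated at order $k$ has stage at most $k$.*

**Proof:** Let $s^0$ consist of constant rules. Given $s^{k-1}\in R^{k-1}$ following $L_{k-1}$, Lemma 4 supplies a best response $s^k_A$ to $s^{k-1}_{-A}$ for each agent. The profile $s^k$ lies in $R^k$ and follows $L_k$.

Suppose a decision $D$ of $A$ does not have stage at most $k$. Then it has no directed path to a utility node of $A$ in $H_A(L_{k-1})$. Replacing its rule in $s^k_A$ by any constant leaves her payoff against $s^{k-1}_{-A}$ unchanged. So she does not care about $D$ under that belief.

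For $k=\infty$, take a finite $k$ at which both $R^{k-1}$ and $L_{k-1}$ have stabilized. ∎

We now turn to the converse. A *script* on $G_k$ is a finite Bayesian network on its chance and decision nodes in which every decision is a deterministic function of its parents in $G_k$.

**Theorem 6:** *Suppose that utilities are private or that $k=\infty$. For every script on $G_k$ and every $\varepsilon>0$, there is a game on $G$ with strictly positive CPDs, and a map $\varphi_V$ from the domain of each chance or decision node $V$ to its domain in the script, such that:*

*(a) under every profile in $R^k$, the joint law of the variables $\varphi_V(V)$ is within $\varepsilon$ of the law of the script in total variation;*

*(b) every strategy in $R^k$ responds, at each of its decisions $D$, to every node of $O_k(D)$;*

*(c) every decision of stage at most $k$ is motivated at order $k$.*

*If utilities are private, the same game satisfies (b) and (c) for every order $j\le k$ in place of $k$.*

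The idea is to make agents copy what they observe, and to enforce each act of copying by a test. Tests run so rarely that they almost never reveal anything. But an agent who sees no sign of her test can never be sure that it is not running. We give the construction, prove two lemmas about it, and then prove the theorem.

**Registers and tasks.** The value of each node will be a tuple of components called *registers*. A *task* $t$ consists of a link $X\to D$ in $L_k$ and a register $x_t$ at $X$, with set of values $\Sigma_t$. It adds to $D$ an output register $c_t$ with values in $\Sigma_t$, which is meant to copy $x_t$. The stage of the task is that of its link. An action at $D$ is any assignment to its output registers. A decision with no tasks gets a dummy bit.

Each chance node $V$ has a *script register*, and $\varphi_V$ reads that register. We begin with two families of tasks.

- For each $D$ and $X\in O_k(D)$, take the least $j$ with $X\in O_j(D)$, and a path of links in $L_j$ from $X$ to $D$. Create a chain of tasks that copy the script register of $X$ along this path.
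- For each decision $D$ of stage at most $k$, create a special task called its *anchor*. It has no link, its stage is that of $D$, its set of values is $\{0,1\}$, and $x_t$ is the constant $0$.

In the script, $D$ is a function of $O_k(D)$. Define $\varphi_D$ by applying this function to the outputs of the chains ending at $D$. The script register of a chance node is drawn from its CPD in the script, evaluated at the $\varphi$-values of its parents.

**Sending symbols.** Each task $t$ has its own *blank* symbol outside $\Sigma_t$. Its test uses additional registers at chance nodes, which we call the *registers of $t$*. It also uses independent *coins*, each of which is either on or off. A coin is part of the private randomness of one chance node and is not included in that node's value.

To *send* a register along a directed path, give each interior node a copy of the register at the preceding node, and let the final node read the last copy. At a chance node, the copy is a new register of $t$. At a decision, it is the output of a new task, called a *helper* of $t$. To send *through gates*, give each copy at a chance node a coin, and make that copy blank unless its coin is on.

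**The test of a task.** Fix the utility node $U$, the directed path from $D$ to $U$, and the trail that caused the link of $t$ to be kept at its stage. For an anchor, fix just a directed path witnessing the stage of $D$, and let $U$ be its end.

If the trail has no forks, it is a directed path. Otherwise it has the form
$$X\dashrightarrow K_1\dashleftarrow F_1\dashrightarrow K_2\dashleftarrow\cdots\dashrightarrow K_r\dashleftarrow F_r\dashrightarrow U,$$
where dashed arrows are directed paths. The first of these may have length zero, so that $K_1=X$. This happens only when $X$ is a chance node, because the agent's earlier decisions have no parents in the graph where the trail was found. Thus every $K_i$ lies in $\mathrm{Obs}(D)$.

The test is built as follows. A node that occurs several times gets separate registers for each occurrence.

1. Send $c_t$ through gates along the directed path from $D$ to $U$.
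2. If the trail has no forks, send $x_t$ through gates along it. For an anchor, $U$ uses the constant $0$ instead.
3. Otherwise, give each $F_i$ a register $y_i$ and a coin. The register is blank if the coin is off and uniform on $\Sigma_t$ if it is on. Send $y_i$ without gates to $K_i$ and, if $i<r$, to $K_{i+1}$. Send $y_r$ through gates to $U$. Send $x_t$ through gates to $K_1$, where it passes one more gate before being read.
4. Give each $K_i$ a *comparison register* and a coin. The register is blank if the two arriving symbols agree and the coin is off. Otherwise it shows an *alarm*, together with the symbol arriving from $F_i$.

Two symbols reach $U$. The test *fails* if both are nonblank and they differ.

Helpers receive tests in the same way. By Definition 3, a helper belonging to another agent has a lower stage than $t$. A helper belonging to the same agent has no higher stage and sits at a later decision. The recursion therefore ends. Number the tasks $1,\ldots,T$ by increasing stage and, within a stage, by reverse topological order of their decisions. Every helper then precedes the task it helps.

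We record two facts.

- **(F1)** The only registers of $t$ in $\mathrm{Obs}(D)$ are its comparison registers. The others sit at non-colliders of the trail or at descendants of $D$.
- **(F2)** If $x_t$ sits at a chance node, it is a script register or a register of a later task. Indeed, a helper reading a chance node copies either a register of the task it helps or that task's own input.

**Probabilities and utilities.** Give every register at a chance node one more coin, its *scrambling coin*. When this coin is on, the register is overwritten by a uniformly random value. This makes all CPDs strictly positive. By (F2), the registers within a node can be computed without circularity, starting with the script register and proceeding from later tasks to earlier ones.

Let $N\ge1$ bound the total number of coins, and let $M$ bound the number of values of any register. Put $\beta_T=\min(\varepsilon,1/2)/N$. For $t=T,\ldots,1$, choose $w_t$ and then $\beta_{t-1}$ so that
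$$\frac{w_t}{2}\Big(\frac{\beta_t}{M}\Big)^N>1+\sum_{u>t}w_u,
\qquad
0<\beta_{t-1}\le\min\Big(\beta_t,\frac1{NTw_t}\Big).\tag{1}$$

The scrambling coins of the registers of $t$ are on with probability $\beta_{t-1}$. The other coins of $t$ are on with probability $\beta_t$. Script registers are scrambled with probability $\beta_T$. Each utility node equals minus the sum of $w_t$ over the tests that fail there. This completes the game.

**Obedience.** The *prescribed symbol* for $t$ is the symbol shown by its alarm of largest index, or $x_t$ if it has no alarm. The agent can read this symbol from $\mathrm{Pa}(D)$.

Her strategy *obeys* $t$ if $c_t$ equals the prescribed symbol at every observation where that symbol is nonblank and all observed registers of earlier tasks are blank. Each agent $A$ has a strategy $s_A^\circ$ that obeys all her tasks: she outputs each prescribed symbol whenever it is nonblank.

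A play is *quiet before $t$* if all coins of earlier tasks, including their scrambling coins, are off.

**Lemma 7:** *Suppose a profile obeys all tasks of lower stage than $t$. On every play that is quiet before $t$, all registers of tasks before $t$ are blank, and $c_h=x_h$ for every obeyed task $h<t$. The same holds with $t=T+1$ if all tasks are obeyed.*

**Proof:** Proceed through the nodes in topological order. At a decision, the observed registers of tasks before $t$ are blank by induction. An obeyed task $h<t$ there has no alarm, so $c_h=x_h$.

At a chance node, consider a register of a task $u<t$. If it is a gated copy or a fork register, it is blank because its coins are off.

Now consider a segment along which a fork register of $u$ is sent without gates. It ends at a parent of the decision of $u$, so every decision on it is an ancestor of that decision. Such a decision is not a parent, by Definition 2. By perfect recall it belongs to another agent. Its helper task therefore has lower stage than $u$ and is obeyed. By induction, the segment carries the blank from the fork faithfully up to the current node.

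Hence ungated copies are blank. At a comparison register both arriving symbols are blank, using the extra gate in the case of $K_1$, so that register is blank too. ∎

Call a profile *ready for $t$* if it obeys all helpers of $t$ and all tasks of lower stage than $t$.

**Lemma 8:** *Let a profile be ready for $t$. If it obeys $t$, the test of $t$ fails with probability at most $N\beta_{t-1}$. If it does not, the test fails with probability at least $\frac12(\beta_t/M)^N$.*

**Proof:** Let $Q$ be the event that the play is quiet before $t$ and no register of $t$ is scrambled. Then $P(Q)\ge1-N\beta_{t-1}\ge1/2$. On $Q$, Lemma 7 shows that all registers of earlier tasks are blank and all helpers of $t$ copy correctly. So the symbols of $t$ travel faithfully, except that gates may blank them.

Suppose the profile obeys $t$. We claim that on $Q$ the second symbol reaching $U$ is either blank or prescribed. This is immediate for an anchor or a trail without forks. Otherwise, if the last alarm is at $K_i$, then $y_i=\cdots=y_r$, and this is the prescribed symbol. If there is no alarm, $y_r$ equals the gated copy of $x_t$, so it is either $x_t$ or blank. This proves the claim.

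The first symbol reaching $U$ is $c_t$ or blank, and $c_t$ equals the prescribed symbol whenever the latter is nonblank. So the test cannot fail on $Q$.

Now suppose the profile disobeys $t$ at an observation $z$. Let $x$ be the value of $x_t$ determined by $z$ and the agent's strategy. Let $y$ be the prescribed symbol. Thus $y$ is nonblank, and the agent outputs $c_t\ne y$ at $z$.

Put $\bar y_0=x$. For $i=1,\ldots,r$, let $\bar y_i$ be the symbol shown at $K_i$ if $z$ has an alarm there, and $\bar y_{i-1}$ otherwise. Then $\bar y_r=y$, where we take $r=0$ if there are no forks. Let $W$ be the event that $Q$ holds and:

- all gates of $t$ are open;
- each fork register $y_i$ takes the value $\bar y_i$;
- the comparison coins of $t$ are on exactly where $z$ shows alarms;
- every script register in $\mathrm{Obs}(D)$, and every register there of a later task, is scrambled to its value in $z$.

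These conditions concern at most $N$ coins with their associated uniform draws. They are independent of each other and of $Q$, and each has probability at least $\beta_t/M$. Hence $P(W)\ge\frac12(\beta_t/M)^N$.

We check that on $W$ the observation at $D$ is $z$. Registers of earlier tasks are blank, as they are in $z$. Script registers and registers of later tasks agree with $z$ by scrambling. By (F1), only the comparison registers of $t$ remain. Those with index $i\ge2$ agree with $z$ by the choice of the $\bar y_i$.

Next, $x_t=x$. If $X$ is a chance node, this follows from (F2). If $X$ is an earlier decision of the same agent, then $K_1$, if present, is a descendant of $X$ and is not observed there. So the observation at $X$ agrees with $z$, and again $x_t=x$. Therefore the comparison register with index $1$ also agrees with $z$.

On $W$ the agent thus outputs $c_t\ne y$. All gates are open, so $c_t$ and $y$ both reach $U$, and the test fails. ∎

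**Proof of Theorem 6:** First let utilities be private. We show by induction on $t$ that if $t$ has stage $j$ and belongs to $A$, then every strategy in $R^j_A$ obeys it.

Suppose $s_A\in R^j_A$ does not, and let $s_{-A}$ be any profile in $R^{j-1}_{-A}$. By induction, $s_A$ obeys the tasks of $A$ before $t$, and $s_{-A}$ obeys the other agents' tasks of stage below $j$. So $(s_A,s_{-A})$ is ready for $t$. By Lemma 8 and (1), the expected loss of $A$ exceeds $1+\sum_{u>t}w_u$.

On the other hand, $(s_A^\circ,s_{-A})$ is ready for, and obeys, every task $u\le t$ of $A$. Since utilities are private, $A$ pays only for her own tests. Her expected loss from $s_A^\circ$ is therefore at most
$$\sum_{u\le t}w_uN\beta_{u-1}+\sum_{u>t}w_u\ \le\ 1+\sum_{u>t}w_u.\tag{2}$$
So $s_A^\circ$ is strictly better than $s_A$ against every profile in $R^{j-1}_{-A}$. This contradicts $s_A\in R^j_A$.

If utilities may be shared, we show instead that task $t$ is obeyed throughout $R^t$. Let $t$ belong to $A$, suppose $s_A\in R^t_A$ disobeys it, and let $s_{-A}\in R^{t-1}_{-A}$. By induction, $(s_A,s_{-A})$ obeys all tasks before $t$, so the same lower bound on her loss holds. The profile $(s_A^\circ,s_{-A})$ is ready for, and obeys, every task $u\le t$ of every agent. So (2) holds too, and we reach the same contradiction.

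In either case, every profile in $R^k$ obeys every task. All coins are off with probability at least $1-N\beta_T\ge1-\varepsilon$. Conditional on this event, Lemma 7 shows that every chain copies correctly, and the variables $\varphi_V(V)$ have exactly the law of the script. This proves (a).

For (b), consider observations at $D$ in which all registers other than script registers are blank. On these, an obeyed chain from $X$ makes an output at $D$ equal to the script register of $X$. So the strategy responds to $X$.

For (c), a best response to a belief on $R^{k-1}_{-A}$ lies in $R^k_A$ and obeys the anchor of $D$. It cannot always play an action whose anchor register is $1$.

Finally, the chains for $O_j(D)$, and the anchors of decisions of stage at most $j$, consist of tasks of stage at most $j$. With private utilities these are obeyed throughout $R^j$, which proves the last assertion. ∎

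The elimination argument rests on finitely many strict inequalities, so it survives small changes to the CPDs and utilities. Also, Nash and correlated equilibria use only strategies that are rationalizable with arbitrary beliefs. Every such equilibrium of this game therefore satisfies the approximation in (a).

The two theorems combine into exact criteria. Consider a distribution on finite sets of labels, one set for each chance or decision node. Call it *enforceable at order $k$* if, for every $\varepsilon>0$, there is a game on $G$, with a labeling of each node's values, in which every profile in $R^k$ gives labels within $\varepsilon$ of that distribution.

**Theorem 9:** *Suppose that utilities are private or that $k=\infty$.*

1. *A decision is motivated at order $k$ in some game on $G$ if and only if its stage is at most $k$.*
2. *There is a game on $G$ in which every profile in $R^k$ responds to $X$ at $D$ if and only if $X\in O_k(D)$.*
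3. *Let $X$ be a chance node and $Y$ another chance or decision node. There is a game on $G$ in which, under every profile in $R^k$, two interventions on $X$ give different laws for $Y$ if and only if $G_k$ has a directed path from $X$ to $Y$.*
4. *The distributions enforceable at order $k$ are exactly the limits of distributions obtained by labeling the values of scripts on $G_k$.*

*The graphical conditions in 1–3 can be checked in polynomial time.*

**Proof:** Necessity in each part follows from Theorem 5, since a profile following $L_k$ defines a script on $G_k$. Sufficiency in parts 1, 2 and 4 follows from parts (c), (b) and (a) of Theorem 6, respectively.

For part 3, apply Theorem 6 with $\varepsilon<1/2$ to a script that copies a bit along the path. Intervene by setting the script register of $X$ to $b\in\{0,1\}$ and its other registers to blank. The proof of Lemma 7 is unaffected. Hence $\varphi_Y(Y)=b$ whenever all coins are off, which happens with probability greater than $1/2$. The two interventions therefore give different laws. ∎

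We can now say which reasoning patterns survive. Like Pfeffer and Gal, we consider an agent with a single decision.

**Corollary 10:** *Let $D_A$ be the only decision of $A$. It is motivated at order $\infty$ in some game on $G$ if and only if one of the following holds.*

1. ***Direct effect.** There is a directed path from $D_A$ to a utility node of $A$ that contains no link.*
2. ***Tampering.** There is a directed path in $G_\infty$ from $D_A$ to a utility node of $A$ whose first link $X\to D_B$ has a trail in $G_\infty$ that ends at a utility node of $B$ and avoids $D_A$.*

*Moreover, deleting all links into $D_A$ from $G$ does not change whether $D_A$ has a stage, or what that stage is.*

**Proof:** Either pattern gives $D_A$ a stage, so Theorem 9 applies.

Conversely, let $D_A$ have stage $j$. No link into $D_A$ lies in $L_{j-1}$, since keeping one requires a directed path from $D_A$ to a utility node of $A$. There is such a path in $G_{j-1}$. If it contains no link, we have a direct effect. Otherwise its first link $X\to D_B$ has a trail in $G_{j-1}$ to a utility node of $B$. Here $X\ne D_A$, because actions are hidden. Since $D_A$ has no parents in $G_{j-1}$, it could occur on the trail only as a fork, which Definition 2 forbids.

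For the last claim, the sets $L_i$ of the two diagrams agree for as long as $D_A$ has no stage at most $i$. Whether it acquires stage $i+1$ depends only on $L_i$. ∎

In tampering, Bob watches $X$ for a reason that does not pass through Alice, and Alice can affect $X$. The gauge example has this form, as does manipulation through a chance node. Signaling needs Alice to know something, and the corollary shows that her observations play no part in whether she can be forced to care. Once she has another motive, her action can carry information and others can be forced to attend to it. But signaling never supplies her first motive.

## Conclusion

For diagrams with perfect recall, hidden actions and private utilities, we have matched each round of rationalizability with one step of a graph algorithm. No behavior outside the $k$-th graph can be forced in $k$ rounds. Every script on that graph can be, with enlarged domains and arbitrarily small error. An explanation of an agent's behavior can therefore cite both a reasoning pattern and the least depth of reasoning at which that pattern can bind.

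The results have three limitations. First, our games can have very large domains and widely separated payoffs, and we do not know how small they can be made. Second, the converse does not cover diagrams that require one agent to see another's action exactly, although Theorem 5 applies to them once copy nodes are inserted. Third, normal-form rationalizability places no restriction on behavior after an observation that the agent considered impossible. Pearce's extensive-form notion does restrict such behavior, and finding the reasoning patterns that it adds remains open.
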